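\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Matching Bounds on the Number of\\
Large $n$-Sorters Needed for Multiway Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
A multiway merging network combines $t$ sorted lists of $m$ values each
into one sorted list of $N=tm$ values. We ask how the number of
$n$-sorters in such a network depends on the number of lists. We answer
this for $t=n^{\alpha+o(1)}$ and $m=n^{\mu+o(1)}$, where $\alpha\ge0$ and
$\mu>1$ are fixed and $n$ tends to infinity. The minimum number of
sorters is $(c(\alpha)\mu+O(1))N/n$, where the $O(1)$ term is bounded in
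terms of $\alpha$ alone, and $c$ is an explicit piecewise rational
function that increases from $1$ towards $2$. For $n$-way merging with
$n$-sorters, the coefficient is $c(1)=8/5$. The networks attaining the
bound are found by a probabilistic argument and are correct on all
inputs. The lower bound holds for arbitrary networks, and it also bounds
the latency from below. Finally, the two bounds determine, to the same
accuracy, the number of gates when each sorter is implemented in
threshold logic with one gate per output.
\end{abstract}
}
\maketitle

\section{Introduction}
\IEEEPARstart{M}{erging} is the basic step of many sorting networks.
For two lists and 2-sorters, its cost is well understood. Batcher's
odd-even merge \cite{batcher} combines two lists of $m$ values with
$m\log_2m+O(m)$ comparators, and Miltersen, Paterson, and Tarui
\cite{mpt} showed that the leading term is optimal. Lee and Batcher
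\cite{lee} extended the odd-even merge to more lists.

A second line of work uses \textbf{$n$-sorters}, which sort up to $n$
values at unit cost. Parker and Parberry \cite{parker} built such
networks from Leighton's columnsort \cite{leighton}, and their depth was
improved in \cite{dkp2}. The SS-Mk algorithm \cite{gao} merges $n$ lists
by sorting along lines of varying slope. Shi, Yan, and Wagh \cite{shi}
merge $n$ lists of $n^{p-1}$ values, for prime $n$, in
$1+(p-1)\lceil n/2\rceil$ stages. They compare their networks with the
SS-Mk by counting sorters and threshold gates. Asymptotically, the AKS
network \cite{aks} and its version for large sorters \cite{chvatal} sort
$N$ values in $O(\log_nN)$ stages, with large constants. Lower bounds for
sorting appear in \cite{kahale} for 2-sorters and in \cite{dkp1} for the
depth of networks of $n$-sorters.

These results leave open what a multiway merge has to cost. Suppose that
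$t$ lists of $m$ values are merged, and let $N=tm$. An input must be able
to reach about $m$ outputs, which forces about $(N/n)\log_nm$ sorters,
whatever the number of lists. We are not aware of a published improvement
on the coefficient of this bound. The choice $t=n$ in \cite{gao,shi}
suggests the following question. Can a merger take as many lists as a
sorter has inputs at no extra cost per value, and if not, what do the
additional lists cost?

In this work, we answer this question for large sorters. Let $S$ be the
minimum number of sorters in a merging network, and let $Q$ be the
minimum total number of sorter inputs. For $\alpha\ge0$, define
\begin{equation}\label{eq:c}
v=\max_{j\ge1}\frac{2^j-1-\alpha/2}{2^{j+1}-j-2},
\qquad c(\alpha)=\frac1v .
\end{equation}

\begin{thm}\label{thm:main}
For every $\alpha\ge0$ there is a constant $C(\alpha)$ with the following
property. Fix $\mu>1$, and let $t=t(n)\ge2$ and $m=m(n)$ satisfy
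$\log_nt\to\alpha$ and $\log_nm\to\mu$. For all sufficiently large $n$,
\[
c(\alpha)\mu-C(\alpha)\le\frac QN\le\frac{nS}{N}
\le c(\alpha)\mu+C(\alpha).
\]
\end{thm}

In particular, for fixed $p\ge3$ and large $n$, merging $n$ lists of
$n^{p-1}$ values takes $(\frac85p+O(1))n^{p-1}$ sorters, with an absolute
constant in the $O(1)$. The theorem is asymptotic in $n$ and makes no
claim about small sorters.

Our approach differs from previous work in the following respects.
\begin{itemize}
\item The construction keeps the recursion on residue classes from
\cite{batcher,lee}, but leaves each subproblem only partly merged. It is
stored as several sorted lists, and later rounds complete the merge. The
best number of overlapping rounds is determined by the maximizing $j$ in
(\ref{eq:c}).
\item The lower bound assumes no recursive structure. It follows one
value through the network and measures how well the list that this value
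came from can be guessed by a procedure that is insensitive to small
changes of the input.
\item The two bounds have the same coefficient of $\mu$ for every
$\alpha$.
\end{itemize}

Several tools are borrowed. Random offsets are used in randomized
balancing networks \cite{avy,herlihy}, and nested random offsets resemble
Owen's scrambling \cite{owen}. Collecting a few misplaced values in a
small array is familiar from probabilistic sorting networks \cite{lp}.
Our guessing procedure uses the exponential mechanism of McSherry and
Talwar \cite{mt} and the square-root composition principle of
differential privacy \cite{drv}. Deducing fluctuations from an
inexpensive perturbation is in the spirit of Chatterjee
\cite{chatterjee}.

Sec.~\ref{sec:bg} fixes the model and collects three sorting routines.
Sec.~\ref{sec:merge} gives the merging algorithm, and
Sec.~\ref{sec:lower} gives the lower bound. Sec.~\ref{sec:comp} compares
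the result with earlier networks and applies it to threshold logic.
Sec.~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Background}\label{sec:bg}
A \textbf{network} is an acyclic arrangement of sorters, joined by wires
without fan-out. A sorter has $k\le n$ inputs and returns them in
nondecreasing order on $k$ outputs. The wiring is arbitrary but does not
depend on the values. A \textbf{merging network} has sorted output
whenever each of its $t$ input lists is sorted. By the zero-one principle
\cite{knuth}, it suffices to check this for binary lists. Clearly
$Q\le nS$. A stage has at most $N$ sorter inputs, so the
\textbf{latency}, or number of stages, is at least $Q/N$.

The \textbf{dirty length} of a binary array is the length that remains
after its leading zeros and trailing ones are removed. Sorting a set of
positions of the array does not increase the dirty length. A sorter also
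does not increase the Hamming distance between two binary inputs, since
its two outputs differ in as many places as the numbers of zeros differ.

\begin{lemma}\label{lm:routines}
Fix $a$ and $b$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Any $\ell\le n^a$ values can be sorted by $O_a(1+\ell/n)$
sorters.
\item[(b)] If $\ell\ge n^2$ and $1\le w=o(n)$, a network of
$(1+o(1))\ell/n$ sorters sorts all binary arrays of length $\ell$ and
dirty length at most $w$. It never increases the dirty length.
\item[(c)] If $n^2\le\ell\le n^b$ and $1\le E\le n^a$, a network of
$O_a(\ell/n)$ sorters sorts all binary arrays of length $\ell$ that are
within Hamming distance $E$ of a sorted array.
\end{enumerate}
\end{lemma}

We also need some properties of (\ref{eq:c}). Its fractions are at most
$1$, exceed $1/2$ when $j>\alpha$, and tend to $1/2$. Hence the maximum
is attained at some $j=J$, and $1/2<v\le1$. Put
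\[
\gamma_i=v-2^i(2v-1),\qquad i\ge0 .
\]
This sequence is decreasing, with $\gamma_0=1-v$ and
$\gamma_{i+1}=2\gamma_i-v$. Summing it and using (\ref{eq:c}) gives
\begin{equation}\label{eq:gamma}
2(\gamma_0+\dots+\gamma_{j-1})\le\alpha\quad\text{for all }j\ge0,
\end{equation}
with equality for $j=J$. Comparing $j=J-1$ with $j=J$ shows that
$\gamma_{J-1}\ge0$.

\section{Multiway Merging}\label{sec:merge}
To \textbf{deal} a list into $q$ \textbf{hands} with offset
$\omega\in\mathbb Z_q$ is to give its $a$-th entry to hand
$a+\omega\bmod q$. This uses no sorters, and the hands of a sorted list
are sorted. Suppose that a sorted binary list has $\zeta$ zeros, that
$\omega$ is uniform, and that $q'$ divides $q$. The hands in a given
class modulo $q'$ then receive $\lfloor\zeta/q'\rfloor$ or
$\lceil\zeta/q'\rceil$ zeros in total, with mean $\zeta/q'$. We call the
difference from the mean a \textbf{rounding error}. To
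\textbf{interleave} lists of equal length is to take all their first
entries, then all their second entries, and so on.

In this section and its proofs, a quantity is \textbf{small} if it is at
most $n^{O(1)}$, with an exponent depending only on $\alpha$. The exponent
may not depend on $\mu$.

Fix $\varepsilon>0$ with $v-\varepsilon>1/2$ and
$\mu/(v-\varepsilon)<\mu/v+1$, and let
$\lambda=\lceil n^{v-\varepsilon}\rceil$. For $1\le i<J$, let $s_i$ be
the largest power of two not exceeding $n^{\gamma_i}$, and let $s_J=1$.
Then $s_{i+1}$ divides $s_i$, and by (\ref{eq:gamma}),
\[
W:=s_1\cdots s_{J-1}=\Theta(n^{\alpha/2-(1-v)}).
\]
Let $H$ be the largest integer with $\lambda^H\le m/n^{\alpha+3}$. If
$H<J$, then $N$ is small and Lemma~\ref{lm:routines}(a) sorts the whole
input. So assume $H\ge J$. We pad the lists with $+\infty$ so that
$\lambda^HWs_1$ divides $m$. This increases $m$ by a factor $1+o(1)$. The
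padding occupies a fixed set of wires, which can be deleted afterwards.

Alg.~\ref{alg:merge} works on a complete $\lambda$-ary tree of height
$H$, whose leaves have height $0$. After round $h$, the entries of each
node of height $h$ form $W$ lists. These are indexed by
$(r_1,\dots,r_{J-1})$ with $r_i\in\mathbb Z_{s_i}$. For $J=1$ there is one
list per node, and dealing into $s_1=1$ hands does nothing.

\begin{algorithm}[t]
\caption{Merging $t$ sorted lists of $m$ values.}\label{alg:merge}
\begin{algorithmic}
\STATE Place the $t$ lists at the root. From the root down, each internal
node deals each of its $t$ lists into $\lambda$ hands, one per child.
\STATE Round $0$: at each leaf, divide the entries into $W$ lists of
equal length, and sort them by Lemma~\ref{lm:routines}(a).
\FOR{$h=1$ to $H$, and each node of height $h$}
\STATE Deal each list of each child into $s_1$ hands.
\STATE Send hand $r_0$ of list $(r_1,\dots,r_{J-1})$ to the new list
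$(r_0,\ r_1\bmod s_2,\ \dots,\ r_{J-2}\bmod s_{J-1})$.
\STATE Form each new list by interleaving its $\lambda s_1$ hands.
\STATE To each new list, apply Lemma~\ref{lm:routines}(a) if $h<J$, and
otherwise Lemma~\ref{lm:routines}(b) with
$w=\lceil n^{1-\varepsilon/4}\rceil$.
\ENDFOR
\STATE Interleave the $W$ lists at the root, and apply
Lemma~\ref{lm:routines}(c) with a sufficiently large small $E$.
\end{algorithmic}
\end{algorithm}

Every deal has its own offset. We choose the offsets independently and
uniformly, and later fix them. The analysis first considers the
\textbf{ideal run} on a binary input, in which each new list is sorted
completely. Write $\zeta(\cdot)$ for the number of zeros in a list, a set
of lists, or a node. For a list $P$ of round $h$, let $F_0=\{P\}$. Let
$F_{i+1}$ consist of the lists of round $h-i-1$ that send a hand to a
member of $F_i$.

\begin{lemma}\label{lm:cancel}
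Let $P$ belong to a node $A$ of height $h\ge J-1$. Then
$|F_i|=\lambda^is_1\cdots s_i$ for $0\le i\le J-1$. In the ideal run,
\begin{equation}\label{eq:cancel}
\zeta(P)=\frac{\zeta(A)}W+\sum_{i=0}^{J-2}\frac{\Xi_i}{s_1\cdots s_i},
\end{equation}
where $\Xi_i$ is a sum of rounding errors, one from the deal of each list
in $F_{i+1}$.
\end{lemma}

Thus only the last $J-1$ rounds contribute errors to (\ref{eq:cancel}).
The errors of all earlier rounds cancel exactly. The \textbf{deviation}
of a list is the absolute difference between its number of zeros and the
average over all lists of its round.

\begin{lemma}\label{lm:offsets}
For large $n$, the offsets can be fixed so that the following holds in
the ideal run on every binary input with sorted lists. In rounds
$J-1,\dots,H$, all deviations are small, and only a small number of lists
have deviation greater than $n^{1-v+\varepsilon/2}$.
\end{lemma}

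For example, let $t=n$ and ignore $\varepsilon$. Then $J=2$,
$\lambda\approx n^{5/8}$, and $W=s_1\approx n^{1/8}$. The count
$\zeta(A)$ fluctuates by about $\sqrt t$, which contributes
$\sqrt t/W\approx n^{3/8}$ to the deviation. The $\lambda s_1$ fresh
rounding errors contribute $\sqrt{\lambda s_1}\approx n^{3/8}$ as well.
An interleaved list therefore has dirty length about
$\lambda n^{3/8}\approx n$, which is the size of one sorter. Each round
gains a factor $n^{5/8}$, so about $\frac85\log_nm$ rounds are needed.

\begin{thm}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, for large $n$ and the
offsets of Lemma~\ref{lm:offsets}, Alg.~\ref{alg:merge} is a merging
network with at most $(c(\alpha)\mu+O_\alpha(1))N/n$ sorters.
\end{thm}

\section{Lower Bound}\label{sec:lower}
In this section, we first describe a random input and a way to guess
where a value came from. We then show how such guesses pass through a
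sorter. Finally, we use this to count the sorters on a typical path.

\subsection{Inputs and selectors}
For $z\in\R^t$, let list $i$ be $\langle z_i+1,\dots,z_i+m\rangle$. The
value on a wire is a piecewise affine function of $z$. It is
$1$-Lipschitz, where Lipschitz constants always refer to the maximum
norm. For almost every $z$, all values are distinct, and the gradient of
a wire's value is the unit vector of the list that the value came from.

Take $z$ uniform in $[0,R]^t$, where $R=m/\ln n$. An entry is
\textbf{central} if its position in its list lies in $[R+1,m-R]$. All but
a fraction $o(1)$ of the entries are central. A central entry with value
$Y$ has rank
\begin{equation}\label{eq:rank}
\textstyle\sum_{i=1}^t\lfloor Y-z_i\rfloor .
\end{equation}
Put $M=\mu-\alpha$ and $\sigma_0=R/(t\ln n)=n^{M+o(1)}$. Let $\kappa(z)$
be the minimum of $1$ and $\sigma_0^{-1}$ times the distance from $z$ to
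the complement of the cube. Then $\kappa$ is $(1/\sigma_0)$-Lipschitz,
and $\Pr(\kappa<1)\le2/\ln n$.

A \textbf{selector} assigns to each $z\in\R^t$ a random subset $B$ of
$\{1,\dots,t\}$. The probability $p_B(z)$ of each subset must be either
identically zero, or positive and locally Lipschitz. Sums over $B$ omit
the subsets of the first kind. The \textbf{size} of the selector is the
largest possible $|B|$. The selector is \textbf{$\sigma$-stable} if, for
almost every $z$ and all $\theta\in[-1,1]^t$,
\begin{equation}\label{eq:fisher}
\sum_B\frac{(\theta\cdot\nabla p_B)^2}{p_B}\le\frac1{\sigma^2}.
\end{equation}
The left side is the Fisher information in direction $\theta$. By the
chain rule, bounds on it add over successive random choices. By the
Cauchy--Schwarz inequality, it does not increase when outcomes are
identified.

The \textbf{inclusion vector} $b(z)$ has coordinates
$b(z)_i=\Pr(i\in B)$. A selector placed on a wire \textbf{finds} the value
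on that wire at $z$ if $b(z)_i\ge1/2$, where $i$ is the list that the
value came from.

\begin{lemma}\label{lm:parts}
Let $b$ be the inclusion vector of a $\sigma$-stable selector. Let
$\chi:\R^t\to[0,1]$ be $(1/\sigma)$-Lipschitz and vanish outside
$[0,R]^t$, and let $\Phi$ be Lipschitz with $|\Phi|\le u$. Then
\[
\bigl|\E[\chi\,b\cdot\nabla\Phi]\bigr|\le\frac{2u}\sigma\Pr(\chi>0).
\]
\end{lemma}

Informally, shifting the selected lists by much less than $\sigma$ hardly
changes the input distribution. A value that is found must therefore
fluctuate on the scale $\sigma$ relative to the lists that are not
selected. The outputs of a merging network hardly fluctuate relative to
the mean of $z$, so they can only be found by selecting many lists.

\subsection{Passing through a sorter}
Consider a sorter with input values $X_1,\dots,X_k$ and output values
$Y_1,\dots,Y_k$. For $a>0$, put
\begin{align*}
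C_j(a)&=|\{l:|X_l-X_j|<a\}|,\\
Z_o(a)&=\textstyle\sum_{l}\exp(-|X_l-Y_o|/a).
\end{align*}
Suppose that every input has a $\rho$-stable selector of size at most
$K$. A \textbf{trial} for output $o$ chooses input $j$ with probability
\[
\pi_{oj}=\exp(-|X_j-Y_o|/\rho)/Z_o(\rho)
\]
and runs the selector of that input. The new selector of output $o$ is
the union of $D$ independent trials. An input is \textbf{lost} at $z$ if
its value is found on the input wire but not on the output wire that
receives it.

\begin{lemma}\label{lm:sorter}
The new selectors have size at most $DK$ and are
$(\rho/\sqrt{5D})$-stable. Moreover, the following hold.
\begin{enumerate}
\item[(a)] Input $j$ is not lost if $D\ge2C_j(\rho\ln n)+2$.
\item[(b)] Let $D\ge12$, $\sigma=\rho/\sqrt D$, $0<u\le\sigma\le\sigma_0$,
$A_0>0$, and $A_1,A_2\ge1$. Call input $j$ regular at $z$ if
$\kappa(z)=1$, $C_j(u)\ge A_0$, $C_j(2\sigma\ln n)\le A_1$, and
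$C_j(2\rho\ln n)\le A_2$. The expected number of regular lost inputs is
\[
O\Bigl(\frac k{A_0}\Bigl(\frac{A_2}D+\frac{A_1u}\sigma\Bigr)\Bigr),
\]
with an absolute implied constant.
\end{enumerate}
\end{lemma}

Part (a) simply uses enough trials to cover all nearby inputs. Part (b)
shows that far fewer trials suffice when the nearby inputs are more
tightly clustered than evenly spaced points would be.

\subsection{Analysis of the number of sorters}
We now follow a random entry through $L$ sorters and pass to exponents of
$n$. In the next lemma, $n^{y_\tau(x)}$ represents the number of inputs
of the $\tau$-th sorter within distance $n^x$ of the entry. Likewise,
$n^{\eta_\tau(x)}$ represents the size of an $n^x$-stable selector that
finds the entry after this sorter.

\begin{lemma}\label{lm:limit}
Let $\alpha>0$, $M>0$, and $\delta_0>0$. Suppose that
$Q\le(M/v-\delta_0)N$ for infinitely many $n$. Then there are an integer
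$L<M/v$, nondecreasing $1$-Lipschitz functions
$y_1,\dots,y_L:\R\to[0,1]$, and nondecreasing functions
$\eta_0,\dots,\eta_L:\R\to[0,\infty)$ with $\eta_0=0$, such that, for
$1\le\tau\le L$ in (P1) and (P2),
\begin{enumerate}
\item[(P1)] $\eta_\tau(x)\le\eta_{\tau-1}(x+d/2)+d$ whenever
$d\ge y_\tau(x+d/2)$;
\item[(P2)] $\eta_\tau(x)\le\eta_{\tau-1}(x')$ whenever $x<x'\le M$ and
$y_\tau(x')-y_\tau(x)<x'-x$;
\item[(P3)] $\eta_L(x)\ge\alpha$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:speed}
Let $\alpha>0$ and $M>0$. Functions with the properties listed in
Lemma~\ref{lm:limit} can exist only if $L\ge M/v$.
\end{lemma}

To prove this, we track the largest scale at which $\eta_\tau<\alpha$,
together with a second scale that locates an envelope of $\eta_\tau$. The
mean of the two scales drops by only $v$ at each sorter. The envelope is
built from the same numbers $\gamma_i$ as Alg.~\ref{alg:merge}.

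\begin{thm}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main},
\[
Q\ge\bigl(c(\alpha)(\mu-\alpha)-o(1)\bigr)N .
\]
\end{thm}

Theorems~\ref{thm:upper} and \ref{thm:lower}, together with $Q\le nS$,
prove Theorem~\ref{thm:main}.

\section{Comparison and Application in Threshold Logic}\label{sec:comp}
\subsection{Comparison of the number of sorters}
Table~\ref{tab:c} lists the first pieces of $c$. Merging $n^{o(1)}$ lists
has the same coefficient as merging two. The coefficient is $4/3$ for
$\sqrt n$ lists, $8/5$ for $n$ lists, and $11/6$ for $n^2$ lists. It is
always below $2$. Hence, when $\mu$ is large in terms of $\alpha$, it is
cheaper to merge all lists at once than to merge them in groups and then
merge the results.

\begin{table}[h]
\caption{The coefficient $c(\alpha)$ for $t=n^\alpha$ lists.}\label{tab:c}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
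\hline
Range of $\alpha$ & $J$ & $c(\alpha)$\\ \hline
$0\le\alpha\le2/3$ & $1$ & $2/(2-\alpha)$\\ \hline
$2/3\le\alpha\le10/7$ & $2$ & $8/(6-\alpha)$\\ \hline
$10/7\le\alpha\le34/15$ & $3$ & $22/(14-\alpha)$\\ \hline
\end{tabular}
\end{table}

Now let $t=n$ be prime and let $m=n^\mu$ for a fixed integer $\mu\ge2$.
By the counts in \cite{shi}, the merger proposed there has
$(\mu/8+o(1))nN$ sorters, and the SS-Mk has $(1/4+o(1))nN$. Both exceed
the minimum by a factor of order $n^2$. This comparison concerns large
$n$ only, and not the range $n\le20$ evaluated in \cite{shi}.

\subsection{Number of gates}
For binary values, a sorter with $k$ inputs can be built from $k$
threshold gates, one per output \cite{shi}. The minimum number of gates
in a merging network built this way, without buffers, is $Q$. Under the
assumptions of Theorem~\ref{thm:main}, it equals
$(c(\alpha)\mu+O_\alpha(1))N$. Thus the same network is optimal in both
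measures, up to the additive constant. The latency is at least
$c(\alpha)(\mu-\alpha)-o(1)$.

\section{Conclusion}\label{sec:concl}
For polynomially many lists of polynomial length and $n\to\infty$, we
determined the number of $n$-sorters needed for multiway merging up to an
additive $O_\alpha(N/n)$. For $n$ lists, the leading term is
$\frac85(N/n)\log_nm$. Three questions remain. A round of our algorithm
has a full stage and a sparse stage, so we have not determined the
minimum latency. Our offsets are not explicit. Finally, the lower bound
uses $n\to\infty$ and does not give the constant for a fixed sorter size.

\appendices
\section{Proofs}
\subsection{Proof of Lemma~\ref{lm:routines}}
\begin{proof}
(a) Columnsort \cite{leighton} sorts $rs$ values by at most $4s+1$ sorts
of at most $r$ values each, provided that $s$ divides $r$ and
$r\ge2(s-1)^2$. Pad $\ell$ to a power of two. If $\ell\le n$, use one
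sorter. Otherwise use columnsort, with $r$ the least power of two that is
at least $\max(n/2,2\ell^{2/3})$, and recurse on arrays of length $r$.
After $O_a(1)$ levels the length lies in $[n/2,n]$. Each level multiplies
the total length by at most $5$.

(b) Sort consecutive blocks of $n$ positions. If the dirty part lies in
one block, the array is now sorted. Otherwise it lies within the $2w$
positions around one block boundary. Group the boundaries
$\lfloor n/(2w)\rfloor$ at a time, and apply one sorter to all positions
around the boundaries of each group. One of these sorters contains the
whole dirty part, and so sorts the array. The second step uses
$o(\ell/n)$ sorters.

(c) If $\ell<2En$, use (a). Otherwise divide the array into blocks of
length between $2En$ and $4En$, and sort each block by (a). The
\textbf{fringe} consists of the first $E$ and last $E$ positions of every
block. It has at most $\ell/n$ positions, and we sort it as one array by
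(a), using $O_b(1+\ell/n^2)=o(\ell/n)$ sorters.

Let $T$ be the sorted array that is close to the input. Both steps fix
$T$, so the distance to $T$ stays at most $E$. After the first step, a
block on which $T$ is constant agrees with $T$ outside the fringe. After
the second step, the fringe is sorted. It can then differ from $T$ only
in the $E$ fringe positions on either side of the transition of $T$ from
zeros to ones. Thus the array agrees with $T$ outside three consecutive
blocks, and its dirty length is at most $12En$. Finish by sorting blocks
of length $24En$ with (a), and then the same blocks shifted by half their
length.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:cancel}}
\begin{proof}
Let $P$ have index $(r_1,\dots,r_{J-1})$. We claim that $F_i$ consists of
the lists at descendants of $A$ of height $h-i$ whose index $r'$
satisfies
\[
r'_l\equiv r_{l+i}\pmod{s_{l+i}}\qquad(1\le l\le J-1-i).
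\]
This is clear for $i=0$. Suppose it holds for some $i\le J-2$, and
consider a list with index $r''$ at a descendant of height $h-i-1$. Its
hand $r_0$ enters $F_i$ exactly when $r_0\equiv r_{i+1}\pmod{s_{i+1}}$
and $r''_{l-1}\equiv r_{l+i}\pmod{s_{l+i}}$ for $2\le l\le J-1-i$. Here
we used that $s_{l+i}$ divides $s_l$. This proves the claim for $i+1$,
and the formula for $|F_i|$ follows by counting indices.

The same argument shows that each list of $F_{i+1}$ gives $F_i$ exactly
the hands in one class modulo $s_{i+1}$. Hence
\[
\zeta(F_i)=\zeta(F_{i+1})/s_{i+1}+\Xi_i .
\]
Finally, $F_{J-1}$ contains all lists of its round below $A$, so
$\zeta(F_{J-1})=\zeta(A)$. Substitution gives (\ref{eq:cancel}).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:offsets}}
\begin{proof}
If $A$ is a child of $A'$, then
$\Xi(A)=\zeta(A)-\zeta(A')/\lambda$ is a sum of $t$ rounding errors. Let
$A$ have height $h$, and let $A=A_0,A_1,\dots$ be its ancestors. Then
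\begin{equation}\label{eq:tree}
\zeta(A)-\frac{\zeta(\text{root})}{\lambda^{H-h}}
=\sum_{l=0}^{H-h-1}\lambda^{-l}\,\Xi(A_l).
\end{equation}
Each rounding error has absolute value less than $1$. By
(\ref{eq:cancel}) and (\ref{eq:tree}), all deviations are therefore
small, whatever the offsets.

Call a sum $\Xi(A)$ or $\Xi_i$ with $q$ terms \textbf{bad} if its
absolute value exceeds $n^{\varepsilon/3}\sqrt q$. Fix an input. Given
the offsets of earlier deals, the terms are independent, have mean zero,
and lie in intervals of length $1$. By Hoeffding's inequality
\cite{hoeffding}, the sum is bad with conditional probability at most
$p_0=2\exp(-2n^{2\varepsilon/3})$.

Divide the sums into batches. A batch of sums $\Xi(A)$ fixes the height
of $A$ and its position among its siblings. A batch of sums $\Xi_i$ fixes
$i$ and the round and index of $P$. The number of batches is at most
$(H+1)(\lambda+JW)$, which is small. A batch has at most $N$ sums. Given
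the offsets of earlier deals, these depend on disjoint sets of offsets
and are independent. So a batch has $t$ or more bad sums with probability
at most $(Np_0)^t$. There are $(m+1)^t$ binary inputs with sorted lists,
and $(m+1)Np_0$ tends to zero faster than any power of $n$. By the union
bound, we can fix the offsets so that every such input has only a small
number of bad sums.

Let $l_0=\lceil2\alpha\rceil+1$, so that $\lambda^{l_0}\ge t$ for large
$n$. Call a list $P$ at node $A$ \textbf{spoiled} if one of its sums
$\Xi_i$ is bad, or if $\Xi(A_l)$ is bad for some $l<l_0$. One bad sum
spoils at most $l_0\lambda^{l_0}W$ lists, so the number of spoiled lists
is small.

Suppose that $P$ is not spoiled. The terms with $l\ge l_0$ in
(\ref{eq:tree}) total at most $2$ in absolute value. Hence
(\ref{eq:tree}) contributes at most
\[
(2n^{\varepsilon/3}\sqrt t+2)/W=n^{1-v+\varepsilon/3+o(1)}
\]
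to the deviation of $P$. For $0\le i\le J-2$, the relation
$\gamma_{l+1}=2\gamma_l-v$ gives
\[
\frac{|F_{i+1}|}{(s_1\cdots s_i)^2}
=\lambda s_1\prod_{l=1}^i\frac{\lambda s_{l+1}}{s_l^2}
=O(n^{2-2v}).
\]
So each remaining term of (\ref{eq:cancel}) is
$O(n^{1-v+\varepsilon/3})$. For large $n$, the deviation is at most
$n^{1-v+\varepsilon/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If the zero counts of $q$ sorted binary lists differ by at most $d$,
their interleaving has dirty length at most $qd$. Let $h\ge J$, and apply
the actual round $h$ to the ideal lists of round $h-1$. If all sources of
a new list have deviation at most $\Delta$, its dirty length is at most
$\lambda s_1(2\Delta/s_1+2)$. For $\Delta=n^{1-v+\varepsilon/2}$ this is
$O(n^{1-\varepsilon/2})$, because $s_1\le n^{1-v}$. Such a list is sorted
by Lemma~\ref{lm:routines}(b). By Lemma~\ref{lm:offsets}, the number of
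other new lists is small, and each has small dirty length. The result is
therefore at a small Hamming distance from the ideal lists of round $h$.

The actual and ideal runs agree before round $J$, and sorters do not
increase Hamming distances. By the triangle inequality over the $H\le n$
rounds, the two runs end at a small distance from each other. The
interleaving of the ideal lists at the root has small dirty length. So
the actual interleaving is within a small distance $E$ of a sorted array,
uniformly over all inputs, and Lemma~\ref{lm:routines}(c) sorts it.

It remains to count sorters. The lists of round $h$ have length
$N\lambda^{h-H}/W\ge n^2$, and this length is small for $h<J$. The first
$J$ rounds and the last step thus use $O_\alpha(N/n)$ sorters. Each other
round uses $(1+o(1))N/n$. Finally,
$H\le\log m/\log\lambda\le c(\alpha)\mu+1$ for large $n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:parts}}
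\begin{proof}
The vector field $F=\chi b$ is Lipschitz with compact support, so
$\int F\cdot\nabla\Phi=-\int\Phi\operatorname{div}F$. Plancherel's
theorem gives the standard identity
\[
\int(\operatorname{div}F)^2
=\int\sum_{i,l}\partial_lF_i\,\partial_iF_l .
\]
Put $f_B=\chi p_B$ and $\partial_B=\sum_{i\in B}\partial_i$. The
integrand on the right equals
\[
\sum_{B,B'}(\partial_{B'}f_B)(\partial_Bf_{B'})
\le\sum_{B'}p_{B'}\sum_B\frac{(\partial_{B'}f_B)^2}{p_B},
\]
by the arithmetic-geometric mean inequality and symmetry. Since
$\sum_B\nabla p_B=0$, the inner sum is
\[
\chi^2\sum_B\frac{(\partial_{B'}p_B)^2}{p_B}+(\partial_{B'}\chi)^2
\le\frac2{\sigma^2}.
\]
The derivatives of $F$ vanish almost everywhere outside
$\Omega=\{\chi>0\}$. Hence
$\int(\operatorname{div}F)^2\le2|\Omega|/\sigma^2$, and the
Cauchy--Schwarz inequality gives
$\int|\operatorname{div}F|\le\sqrt2\,|\Omega|/\sigma$. Multiply by $u$
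and divide by $R^t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:sorter}}
\begin{proof}
Each function $|X_j-Y_o|/\rho$ is $(2/\rho)$-Lipschitz. The Fisher
information of the choice of $j$ is the variance of a directional
derivative of this function, and so is at most $4/\rho^2$. One trial has
information at most $5/\rho^2$, and $D$ trials have at most $5D/\rho^2$.
The bound on the size is clear.

Let $b_j(i)$ be the probability that the selector of input $j$ includes
list $i$, and put $q_o(i)=\sum_j\pi_{oj}b_j(i)$. The new selector of
output $o$ omits $i$ with probability $(1-q_o(i))^D$. Let $i_j$ and
$i'_o$ be the lists that $X_j$ and $Y_o$ came from, and let $o(j)$ be the
output that receives $X_j$.

(a) Inputs at distance at least $\rho\ln n$ from $X_j$ contribute at most
$k/n\le1$ to $Z_{o(j)}(\rho)$. So this sum is at most $D/2$. If $X_j$ is
found on the input, then $q_{o(j)}(i_j)\ge1/D$, and $i_j$ is omitted with
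probability at most $1/e$.

(b) For each pair $(o,j)$, form a test selector. Run the selector of
input $j$, and remove the result of an independent run of the new
selector of output $o$. Its information is at most
$(1+5D)/\rho^2\le6/\sigma^2$, and it includes $i$ with probability
\[
a_{oj}(i)=b_j(i)(1-q_o(i))^D .
\]
Let $\varphi(x)=\min(1,\max(0,1-x))$, and put
\begin{align*}
\chi_{oj}={}&\kappa\cdot\varphi\Bigl(\frac{|X_j-Y_o|}\sigma-1\Bigr)\\
&\cdot\varphi\Bigl(\ln\frac{Z_o(\sigma)}{2A_1}\Bigr)
\cdot\varphi\Bigl(\ln\frac{Z_o(\rho)}{2A_2}\Bigr).
\end{align*}
Since $\ln Z_o(a)$ is $(2/a)$-Lipschitz, $\chi_{oj}$ is
$(7/\sigma)$-Lipschitz. Let $I_{oj}$ be the indicator of $|X_j-Y_o|<u$.
Apply Lemma~\ref{lm:parts} with $\sigma/7$ in place of $\sigma$, taking
$\Phi$ to be $X_j-Y_o$ truncated to $[-u,u]$. This gives
\begin{align}
\E[\chi_{oj}I_{oj}a_{oj}(i_j)]\le{}&
\E[\chi_{oj}I_{oj}a_{oj}(i'_o)]\notag\\
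&+\frac{14u}\sigma\Pr(\chi_{oj}>0).\label{eq:test}
\end{align}
We sum (\ref{eq:test}) over $o$ and $j$.

For the right side, fix $o$ and $z$. If $\chi_{oj}>0$, then
$Z_o(\rho)\le2eA_2$. Also $I_{oj}\le eZ_o(\rho)\pi_{oj}$, since
$u\le\rho$. With $q=q_o(i'_o)$, we obtain
\[
\sum_j\chi_{oj}I_{oj}a_{oj}(i'_o)\le2e^2A_2\,q(1-q)^D=O(A_2/D).
\]
Moreover, $\chi_{oj}>0$ requires $|X_j-Y_o|<2\sigma$ and
$Z_o(\sigma)\le2eA_1$. It therefore holds for at most $2e^3A_1$ indices
$j$. The right sides sum to $O(k(A_2/D+A_1u/\sigma))$.

For the left side, let $j$ be regular and lost. At least $A_0$ outputs
$o$ have $I_{oj}=1$. For each of them,
$Z_o(a)\le C_j(2a\ln n)+1$ for $a=\sigma$ and $a=\rho$, so
$\chi_{oj}=1$. Since $j$ is lost, $b_j(i_j)\ge1/2$ and
$q_{o(j)}(i_j)<(\ln2)/D$. Since $|Y_o-Y_{o(j)}|<\rho$, we have
$\pi_{ol}\le e^2\pi_{o(j)l}$ for all $l$. Thus $q_o(i_j)<6/D$, and
\[
a_{oj}(i_j)\ge\tfrac12(1-6/D)^D\ge\tfrac12e^{-12}.
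\]
Each regular lost input contributes at least $e^{-12}A_0/2$ to the sum on
the left, which proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:limit}}
\begin{proof}
Take networks attaining $Q$, and choose an input position $\xi$
uniformly, independently of $z$. For each $z$, the paths of the $N$
entries pass through $Q/N$ sorters on average. By Markov's inequality,
the path of $\xi$ has fewer than $M/v$ sorters with probability at least
$\delta_0v/M$. Passing to a subsequence of $n$, we find $L<M/v$ for which
the following event $\cE$ has probability bounded away from zero:
$\kappa(z)=1$, the entry $\xi$ is central, and its path has exactly $L$
sorters.

\emph{The functions $y_\tau$.}
On $\cE$, let $C^\tau(a)$ be the count $C_j(a)$ for the input $j$ by
which $\xi$ enters its $\tau$-th sorter. The \textbf{profile} is the
family $\log_nC^\tau(n^x)$, for $1\le\tau\le L$ and rational $x$. It lies
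in a countable product of copies of $[0,1]$, which is compact and
metrizable. On a further subsequence, its law given $\cE$ converges
weakly. Fix a point $y=(y_\tau(x))$ in the support of the limit. For a
neighborhood $U$ of $y$, let $\cE_U$ be the event that $\cE$ holds and
the profile lies in $U$. Then
\begin{equation}\label{eq:support}
\liminf\Pr(\cE_U)>0 .
\end{equation}

Each $y_\tau$ is nondecreasing. To bound its slope, consider a sorter
with $k$ inputs and let $a<a'$. The terms $1/C_j(a)$ for the values $X_j$
in a half-open interval of length $a$ sum to at most $1$. The values
within $a'$ of a given $X_l$ are covered by at most $3a'/a$ such
intervals. Hence
\[
\sum_j\frac{C_j(a')}{C_j(a)}
=\sum_l\ \sum_{j:|X_j-X_l|<a'}\frac1{C_j(a)}\le\frac{3ka'}a .
\]
Summing over all sorters shows that
$\E[1_{\cE}\,C^\tau(a')/C^\tau(a)]\le3(Q/N)a'/a$. For rational $x<x'$ and
$\delta>0$, Markov's inequality now gives
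\[
\Pr\bigl(\cE,\ C^\tau(n^{x'})>n^{x'-x+\delta}C^\tau(n^x)\bigr)\to0 .
\]
So $y_\tau$ is $1$-Lipschitz, and it extends to $\R$. By monotonicity and
continuity, for any real $x$ and $\delta>0$ we can shrink $U$ so that, on
$\cE_U$ and for large $n$,
\begin{equation}\label{eq:counts}
n^{y_\tau(x)-\delta}\le C^\tau(n^{x+o(1)})\le n^{y_\tau(x)+\delta}.
\end{equation}

\emph{The functions $\eta_\tau$.}
Call $(x,d)$ \textbf{$\tau$-feasible} if there are a neighborhood $U$ of
$y$ and, for each large $n$, an assignment of $n^x$-stable selectors of
size at most $n^d$ to all wires, such that
\[
\Pr(\cE_U,\ \xi\text{ is not found after its $\tau$-th sorter})\to0 .
\]
For $\tau=0$, this refers to the input wire of $\xi$. Let $\eta_\tau(x)$
be the infimum of those $d\ge0$ for which $(x'',d)$ is $\tau$-feasible
for all $x''<x$. This function is nondecreasing. It is finite because we
may select all lists. We have $\eta_0=0$, because an input wire can
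select its own list.

Given selectors that are used for $\tau-1$, we obtain selectors for
$\tau$ by applying Lemma~\ref{lm:sorter} at every sorter. The input wires
of the network receive the empty selector. A new failure on $\cE_U$ can
occur only if $\xi$ is lost at its $\tau$-th sorter.

\emph{Proof of (P1).}
For small $\delta>0$, take $\rho=n^{x+d/2-\delta}$ and
$D=\lceil n^{d+2\delta}\rceil$. There are $\rho$-stable selectors for
$\tau-1$ of size at most $n^{\eta_{\tau-1}(x+d/2)+\delta}$. By
(\ref{eq:counts}), we may assume that
$C^\tau(\rho\ln n)\le n^{d+\delta}$ on $\cE_U$. Then $\xi$ is not lost,
by Lemma~\ref{lm:sorter}(a). The new selectors have stability
$\Theta(n^{x-2\delta})$, and their size has grown by the factor $D$. Let
$\delta\to0$.

\emph{Proof of (P2).}
Write $y$ for $y_\tau$. By continuity, there is $x_1\in(x,x')$ with
$y(x_1)-y(x)<x_1-x$. Divide $[x,x_1]$ into equal parts of an arbitrarily
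small length $\delta$ with $x_1+3\delta<x'$. One part $[r,r+\delta]$
satisfies $y(r+\delta)<y(r)+\delta$. Take
\[
u=n^r,\qquad\rho=n^{r+3\delta},\qquad D=\lceil n^{4\delta}\rceil .
\]
Then $\sigma=(1-o(1))n^{r+\delta}$, so $u\le\sigma\le\sigma_0$ for large
$n$. There are $\rho$-stable selectors for $\tau-1$ of size at most
$n^{\eta_{\tau-1}(x')+\delta}$. For any $\delta'>0$, by
(\ref{eq:counts}) and the Lipschitz property, we may assume that on
$\cE_U$ the entry $\xi$ is regular at its $\tau$-th sorter, with
\begin{gather*}
A_0=n^{y(r)-\delta'},\qquad A_1=n^{y(r+\delta)+\delta'},\\
A_2=n^{y(r)+3\delta+\delta'}.
\end{gather*}
If $\delta'$ is small enough, both $A_2/(A_0D)$ and $A_1u/(A_0\sigma)$
tend to zero. Sum Lemma~\ref{lm:sorter}(b) over all sorters and divide by
$N$. The probability that $\cE_U$ holds and $\xi$ is lost at its
$\tau$-th sorter is then $o(Q/N)=o(1)$. The new selectors are
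$n^x$-stable for large $n$, and their size has grown by the factor $D$.
Let $\delta\to0$.

\emph{Proof of (P3).}
Otherwise some pair $(x,d)$ with $0<x<M$ and $d<\alpha$ is $L$-feasible.
Let $Y$ be the value on output $o$ of the network, let $i$ be the list it
came from, and let $b$ be the inclusion vector of the selector on this
output. Put $f=Y-(o+\sum_lz_l)/t$. If the entry on this output is
central, then $0\le f<1$ by (\ref{eq:rank}). Almost everywhere,
\[
b\cdot\nabla f=b_i-\tfrac1t\textstyle\sum_lb_l\ge b_i-n^d/t .
\]
Apply Lemma~\ref{lm:parts} with $\chi=\kappa$, $\sigma=n^x$, and $\Phi$
equal to $f$ truncated to $[-2,2]$. We obtain
\[
\E[\kappa\,1_{|f|<2}\,b_i]\le n^d/t+4n^{-x}=o(1).
\]
So with probability $o(1)$, uniformly in $o$, we have $\kappa=1$ and the
entry on output $o$ is central and found. Averaging over $o$ shows that
the probability that $\cE$ holds and $\xi$ is found on its output tends
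to zero. With feasibility, this gives $\Pr(\cE_U)\to0$, contrary to
(\ref{eq:support}).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:speed}}
\begin{proof}
For $\psi<0$, define
\[
G(\psi)=\sup_{j\ge0}\ 2\sum_{i=0}^{j-1}(\gamma_i+2^i\psi),
\]
where the empty sum is zero. The function $G$ is nondecreasing. By
(\ref{eq:gamma}), $0\le G(\psi)\le\max(0,\alpha+2\psi)<\alpha$. Since
$\gamma_{i+1}=\gamma_i-2^i(2v-1)$, shifting the summation index gives
\begin{equation}\label{eq:G}
G(2\psi+1-2v)+2(\psi+1-v)\le G(\psi).
\end{equation}
Put $\theta_0=M$ and
\begin{gather*}
\theta_\tau=\sup\{x\le\theta_{\tau-1}:\eta_\tau(x)<\alpha\},\\
\Pi_\tau=M-v\tau,\qquad\beta_\tau=2\Pi_\tau-\theta_\tau .
\end{gather*}
We prove by induction that
\begin{equation}\label{eq:inv}
\theta_\tau\ge\Pi_\tau,\qquad
\eta_\tau(x)\le G(x-\beta_\tau)\ \text{ for }x<\beta_\tau .
\end{equation}
This suffices, because (P3) gives $\theta_L\le0$, and hence $M-vL\le0$.

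The case $\tau=0$ is clear. Write $\eta,\theta,\Pi,\beta$ for the
quantities with index $\tau-1$, and $\eta',\theta',\Pi',\beta'$ for those
with index $\tau$. Put $y=y_\tau$ and $g=\theta-1$.

\emph{Step 1: we have $\theta'\ge g$, and $y(r)\le r-g$ for all
$r\ge\theta'$.}
For $r\ge\theta$, the bound follows from $y\le1$. If
$\theta'<r<r'<\theta$, then $\eta'(r)\ge\alpha>\eta(r')$. By (P2),
$y(r')-y(r)\ge r'-r$. Letting $r'\to\theta$ gives $y(r)\le r-g$. Since
$y\ge0$, this forces $\theta'\ge g$. The case $r=\theta'$ follows by
continuity.

\emph{Step 2: if $x<\Pi'$ and $y(r)\le r-g$ for all $r\ge x$, then
$\eta'(x)\le G(x-\Pi')$.}
Since $y(x)\ge0$, we have $x\ge g$. Apply (P1) with $d=2(x-g)$. This is
allowed, because $x+d/2=2x-g\ge x$ and so $y(2x-g)\le d$. With
$\psi=x-\Pi'<0$, we have
\[
2x-g-\beta=2\psi+1-2v<0 .
\]
Also $d\le2(\psi+1-v)$, because $\theta\ge\Pi$. The induction hypothesis
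and (\ref{eq:G}) give
\[
\eta'(x)\le\eta(2x-g)+d\le G(\psi).
\]

\emph{Step 3: we have $\theta'\ge\Pi'$.}
Otherwise choose $x\in(\theta',\Pi')$, and note that $x<\theta$. Steps 1
and 2 give $\eta'(x)<\alpha$, contrary to the definition of $\theta'$. In
particular, $\beta'\le\Pi'$.

\emph{Step 4: the second part of (\ref{eq:inv}).}
Let $x<\beta'$, and put
\[
\Delta=\beta-\beta'=(2v-1)+(\theta'-g)>\theta'-g\ge0 .
\]
Then $x'=x+\Delta$ satisfies $x<x'<\beta\le M$. If $y(x')-y(x)<\Delta$,
then (P2) gives
\[
\eta'(x)\le\eta(x')\le G(x'-\beta)=G(x-\beta').
\]
Otherwise $y$ has slope $1$ throughout $[x,x']$, because it is
$1$-Lipschitz. By Step 1,
\[
y(x')\ge\Delta>\theta'-g\ge y(\theta'),
\]
so $x'>\theta'$. Step 1 now gives $y(r)\le r-g$ for $r\ge x'$. The slope
condition extends this bound to all $r\ge x$. By Step 2,
$\eta'(x)\le G(x-\Pi')\le G(x-\beta')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
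\begin{proof}
If $\mu\le\alpha$, there is nothing to prove. If $0<\alpha<\mu$,
Lemmas~\ref{lm:limit} and \ref{lm:speed} show that, for each
$\delta_0>0$, the inequality $Q\le(M/v-\delta_0)N$ holds for only
finitely many $n$.

It remains to treat $\alpha=0$, where $c(\alpha)=1$. Fix a central entry,
and condition on all coordinates of $z$ except one that belongs to
another list. By (\ref{eq:rank}), each rank of the entry has probability
at most $1/R$. For an integer $L<\mu$, paths through at most $L$ sorters
lead from its input to at most $n^L$ outputs. The entry therefore takes
such a path with probability at most $n^L/R=o(1)$. So the average path
passes through at least $\mu-o(1)$ sorters, and $Q\ge(\mu-o(1))N$.
\end{proof}

\end{document}
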